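# Powell's BFGS convergence theorem holds in all dimensions exactly for gradient Hölder exponents β ≥ 1/√2

Claude

*Autonomous unpublished manuscript*

The BFGS method with an Armijo–weak Wolfe linesearch is considered for convex functions on $\mathbb R^n$ that have bounded level sets and a Hölder continuous gradient with exponent $\beta$. It is shown that the function values converge to the minimum for all such functions, in all finite dimensions, if and only if $\beta\ge 1/\sqrt2$. For these exponents, the number of evaluations needed with the standard bracketing linesearch is bounded by a polynomial in the inverse accuracy. For every smaller exponent, an example is constructed on which the method, with the same linesearch and the identity as initial matrix, converges to a point that is not critical. The dimension of the example is large and depends on $\beta$. It is also shown that this dimension must tend to infinity as $\beta$ approaches $1/\sqrt2$.

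**Keywords:** convex optimization; quasi-Newton methods; Hölder continuity; complexity analysis

## 1. Introduction

We consider the problem of minimizing a function $f:\mathbb R^n\to\mathbb R$ whose gradient $g=\nabla f$ satisfies

$$\|g(x)-g(y)\|\le L_\beta\|x-y\|^\beta \tag{1}$$

for some $\beta\in(0,1]$. Cartis, Gould and Toint [3] proved that regularization methods adapt to every such exponent. Without knowing $\beta$, they find a gradient of norm at most $\epsilon$ in $O(\epsilon^{-(1+\beta)/\beta})$ evaluations. Their models may use quasi-Newton matrices, provided these remain bounded. When $\beta<1$, however, the secant equation itself can force the matrices to be unbounded. It is therefore natural to ask which exponents an unmodified quasi-Newton method can tolerate.

For the BFGS method, the basic result is that of Powell [12]. If $f$ is convex and twice continuously differentiable with a bounded level set, and if the steps satisfy the Armijo and weak Wolfe conditions, then $f(x_k)\to\min f$. The proof only needs (1) with $\beta=1$, and the complexity bounds of [5,7] also assume a Lipschitz gradient. Convexity cannot be omitted [4,10].

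Lewis and Overton [8] observed that the method usually succeeds even on nonsmooth functions. Guo and Lewis [6] extended Powell's theorem to certain functions that are nonsmooth at their minimizers, and left open whether its smoothness assumption can be weakened for general convex functions. Other special classes are treated in [14,15], and Xie [14] has shown that the method can fail on nonsmooth convex functions. We know of no published result that settles the classes (1) lying between these two extremes.

We determine the exponents for which Powell's theorem is valid in all dimensions. Let $f$ be convex with a bounded level set, let (1) hold on bounded sets, and define

$$\chi=\chi_n(\beta)=\frac{1-\beta}{\beta^2}\left[1+\beta-\Big(\frac{1+\beta}{1+2\beta}\Big)^{n-1}\right]. \tag{2}$$

If $\chi<1$, we prove that the method finds a gradient of norm at most $\epsilon$ in $O(\epsilon^{-2/(1-\chi)})$ iterations, up to logarithmic factors and with constants depending on $n$ (Theorem 3.7). The condition $\chi<1$ holds for every $n$ when $\beta\ge1/\sqrt2$.

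Conversely, for each $\beta<1/\sqrt2$ and all linesearch constants, we construct a convex function with bounded level sets, satisfying (1) globally, on which the method converges to a noncritical point (Theorem 4.4). Its dimension depends on $\beta$, and its steps are those returned by the usual doubling and bisection procedure.

The trace and determinant identities that we start from are those of Powell [12] and Byrd and Nocedal [2]. The idea of prescribing a run first and interpolating it afterwards is also established [3,4,9,10]. What determines the threshold is an analysis of steps that overshoot the one-dimensional minimizer, as the weak Wolfe condition allows. Such a step can enlarge one eigenvalue of the inverse Hessian approximation at the expense of another.

Section 2 states the algorithm and Section 3 derives the complexity bound. Section 4 constructs the example, with two interpolation lemmas deferred to the Appendix. Section 5 discusses the results.

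*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\preceq$ is the semidefinite order. The eigenvalues of a symmetric matrix $G$ are $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$. We set

$$\nu=\frac{1+\beta}{\beta},\qquad \theta=\frac1\nu,\qquad \rho=\nu-2=\frac{1-\beta}{\beta}.$$

Thus $\theta\le\frac12$, and $\rho\le\theta$ if and only if $\beta\ge1/\sqrt2$.

## 2. The algorithm

ALGORITHM 2.1 (BFGS with an Armijo–weak Wolfe linesearch)

**Step 0: Initialization.** Choose $x_0$, a symmetric $B_0\succ0$ and constants $0<c_1<c_2<1$. Set $k=0$.

**Step 1: Test for termination.** Stop if $g_k=g(x_k)$ is zero.

**Step 2: Step calculation.** With $H_k=B_k^{-1}$, find $\alpha_k>0$ such that $s_k=-\alpha_kH_kg_k$ satisfies

$$f(x_k+s_k)\le f(x_k)+c_1g_k^Ts_k, \tag{3}$$

$$g(x_k+s_k)^Ts_k\ge c_2\,g_k^Ts_k. \tag{4}$$

**Step 3: Update.** Set $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$ and

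$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.$$

Increase $k$ by one and return to Step 1.

The *bracketing linesearch* (see [8]) implements Step 2 as follows. It starts with the bracket $(0,\infty)$ and the trial value $1$. A trial value that violates (3) becomes the upper end of the bracket. One that satisfies (3) but violates (4) becomes the lower end, and any other is accepted. The trial value is doubled while the bracket is unbounded, and is the midpoint of the bracket afterwards.

We normalize the search direction by defining

$$q_k=g_k^TH_kg_k,\qquad a_k=1/q_k,\qquad z_k=-a_kH_kg_k,\qquad \Delta_k=\alpha_kq_k,$$

so that $g_k^Tz_k=-1$ and $s_k=\Delta_kz_k$. We also define

$$\kappa_k=y_k^Tz_k,\qquad m_k=y_k^Ts_k=\kappa_k\Delta_k,\qquad M_k=\|y_k\|^2/m_k,$$

$$\bar B_k=B_k-a_kg_kg_k^T,\qquad \bar H_k=H_k-q_kz_kz_k^T .$$

Condition (4) says that $\kappa_k\ge1-c_2$. An exact linesearch gives $\kappa_k=1$, and an overshoot gives $\kappa_k>1$. The matrices $\bar B_k$ and $\bar H_k$ are positive semidefinite, with kernels spanned by $z_k$ and $g_k$ respectively. In this notation the standard identities [11, Chapter 6] read

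$$B_{k+1}=\bar B_k+\frac{y_ky_k^T}{m_k},\qquad H_{k+1}y_k=s_k,\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{\kappa_k}{\Delta_ka_k}. \tag{5}$$

When discussing a single step we drop the index $k$ and write $+$ for $k+1$.

## 3. Worst-case evaluation complexity analysis

We make the following assumptions throughout this section.

**AS.1** The function $f$ is convex and continuously differentiable on $\mathbb R^n$.

**AS.2** On every bounded set, (1) holds with the exponent $\beta\in(0,1]$ and some constant $L_\beta$.

**AS.3** The level set $\mathcal L=\{x: f(x)\le f(x_0)\}$ has finite diameter $D$.

We take $L_\beta$ to be valid within distance $D$ of $\mathcal L$. The letter $C$ denotes positive constants, not always the same, that depend only on $f,n,\beta,x_0,B_0,c_1$ and $c_2$.

The first lemma is algebraic and does not use the assumptions.

LEMMA 3.1 *For every step the following hold.*

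*(i) $\bar B\bar H=I+gz^T$, and $(\bar H+\mu zz^T)^{-1}=\bar B+gg^T/\mu$ for all $\mu>0$. Moreover, $\bar B$ is the only singular matrix of the form $B-\lambda gg^T$.*

*(ii) With $W=\bar H+mzz^T$,*

$$\bar H_++q_+(z_+-z)(z_+-z)^T=W, \tag{6}$$

$$q_+=\frac{g_+^TWg_+}{\kappa^2},\qquad z_+=z-\frac{Wg_+}{\kappa q_+}. \tag{7}$$

*Proof* Part (i) follows by multiplication, using $Bz=-ag$, and from $\det(B-\lambda gg^T)=(1-\lambda q)\det B$.

For (ii), let $U=I+zg_+^T$. The left side of (6) equals $UH_+U^T$. The inverse form of the update is $H_+=PHP^T+ss^T/m$ with $P=I-zy^T/\kappa$. Since $Uz=\kappa z$ and $UP=I+zg^T$, we obtain

$$UH_+U^T=(I+zg^T)H(I+gz^T)+mzz^T=W.$$

Multiplying (6) by $g_+$ and using $g_+^T(z_+-z)=-\kappa$ gives (7). ■

LEMMA 3.2 *Every step satisfies $\|y\|\,\|z\|\ge1-c_2$, $m\le D\|y\|$ and*

$$\|y\|^\nu\le C\Delta,\qquad \|y\|\le C\|z\|^{-\theta},\qquad M\le C\|y\|^{-\rho}. \tag{8}$$

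*Proof* The first two claims follow from $\kappa\ge1-c_2$ and $\|s\|\le D$. The convex function $v\mapsto f(v)-g^Tv$ is minimized at $x$ and has gradient $y$ at $x_+$. Moving from $x_+$ in the direction $-y$ by the distance $(\|y\|/L_\beta)^{1/\beta}\le D$ reduces it by at least $\theta L_\beta^{-1/\beta}\|y\|^\nu$, by (1). Hence

$$\theta L_\beta^{-1/\beta}\|y\|^\nu\le f(x_+)-f(x)+\Delta\le\Delta .$$

The remaining bounds follow from $\Delta\|z\|\le D$ and $m\ge(1-c_2)\Delta$. ■

Now fix $\epsilon\in(0,\frac13]$ and $T\ge1$ such that $\|g_k\|>\epsilon$ for $0\le k\le T$, and put

$$X=2+T+\sum_{k=0}^Ta_k .$$

Taking traces in (5) and using $\bar B_T\succeq0$ gives

$$\epsilon^2\sum_{k=0}^Ta_k\le\operatorname{tr}B_0+\sum_{k=0}^{T-1}M_k. \tag{9}$$

If $\beta=1$, the numbers $M_k$ are bounded, which is the basis of Powell's proof. We shall show instead that large values of $M_k$ are rare. We begin with a crude estimate.

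LEMMA 3.3 *The eigenvalues of $B_0,\dots,B_T$ lie in $[X^{-C},X^C]$.*

*Proof* Let $Z=\max(1,\|z_0\|,\dots,\|z_T\|)$ and $S=\operatorname{tr}H_0+\sum_{k<T}m_k\|z_k\|^2$. Lemma 3.2 gives $S\le CXZ^{2-\theta}$. Summing the traces of (6) shows that $S$ bounds each $\operatorname{tr}\bar H_k$ with $k\le T$, each $\operatorname{tr}W_k$ with $k<T$, and $\sum_{k<T}q_{k+1}\|z_{k+1}-z_k\|^2$.

By the Cauchy–Schwarz inequality, $\|z_k-z_0\|^2\le XS$. Thus $Z^2\le CX^2Z^{2-\theta}$, so $Z$ and $S$ are at most $X^C$. By (7), $q_k\le CS$, and therefore $\operatorname{tr}H_k\le X^C$. Finally, $M_k\le CZ^\rho$, so (5) gives $\operatorname{tr}B_k\le X^C$. ■

We may therefore choose an integer $\ell$ with $2\le\ell\le C\log X$ such that

$$\log\det(I+H_k)\le\ell,\qquad |\log\det B_k-\log\det B_j|\le\ell\qquad(0\le j,k\le T).$$

Call a step $k<T$ an *anchor* if $k=0$ or $\det B_{k+1}\le \mathrm e\det B_k$. Any $\ell$ consecutive steps include an anchor. By (5) and $\|s_k\|\le D$, anchors satisfy

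$$\Delta_ka_k\ge 1/C,\qquad \|z_k\|\le Ca_k,\qquad m_k\|z_k\|^2\le Ca_k. \tag{10}$$

For $k=0$ these bounds follow from Lemma 3.2 after enlarging $C$.

Split the steps $0,\dots,T-1$ into blocks $\{p,\dots,p'-1\}$, each consisting of an anchor $p$ and the steps that follow it before the next anchor. For $k$ in such a block put $b_k=b=a_p+\dots+a_{p'}$. Each block has at most $\ell$ steps, so

$$\sum_{k<T}b_k\le2\ell X. \tag{11}$$

The next lemma replaces $H_k$ by a matrix that can increase only at anchors and at steps where $m_k$ is not too small.

LEMMA 3.4 *There are matrices $G_k=\bar H_k+\mu_kz_kz_k^T$ with $0\prec G_k\preceq H_k$, $0\le k\le T$, such that*

$$G_{k+1}\preceq G_k+\pi_kz_kz_k^T\qquad(k<T), \tag{12}$$

*where the numbers $\pi_k\ge0$ have the following properties. If $k$ is an anchor, then $\pi_k\|z_k\|^2\le Cb_k$. Otherwise $\mu_k\ge1/(8b_k)$, and $\pi_k=0$ if $m_k\le1/(8\ell b_k)$, while $\pi_k=m_k$ if not.*

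*Proof* Put $\mu_0=q_0$ and, for each block and $p<k\le p'$,

$$\mu_k=\frac1{2b}-\frac{k-p}{8\ell b}-\frac1{4b^2}\sum_{j=p+1}^ka_j\ \in\Big[\frac1{8b},\frac1{2b}\Big].$$

Then $\mu_k\le q_k$, so $G_k\preceq H_k$. For a step $k$ of the block, let $\mu'=\mu_{k+1}+a_{k+1}/(4b^2)$. Then $\mu'\le1/(2b)$ and

$$\mu_{k+1}\le\mu'-a_{k+1}\mu'^2\le(1/\mu'+a_{k+1})^{-1}.$$

The Cauchy–Schwarz inequality therefore gives

$$\mu_{k+1}z_{k+1}z_{k+1}^T\preceq\mu'z_kz_k^T+q_{k+1}(z_{k+1}-z_k)(z_{k+1}-z_k)^T .$$

By (6), $G_{k+1}\preceq\bar H_k+(m_k+\mu')z_kz_k^T$. If $k>p$, then $\mu'=\mu_k-1/(8\ell b)$, which proves the claim. If $k=p$, take $\pi_k=m_k+1/b$ and use (10). ■

Call step $k$ *$u$-hard* if $\pi_k\|z_k\|^2>ub_k$. We now show that if $j$ eigenvalues are large after a hard step, then $j+1$ eigenvalues were fairly large before it.

LEMMA 3.5 *There are constants $C_1,C_2$ with the following property. Suppose that $u\ge C_1\ell$, that step $k$ is $u$-hard, that $A\ge b_k$ and that $\lambda_j(G_{k+1})\ge uA$. Then $j<n$ and*

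$$\lambda_{j+1}(G_k)\ge\frac{u^{1+\theta}A^{2\theta-1}}{C_2\ell^2}.$$

*Proof* For large $C_1$ the step is not an anchor. Hence $\mu\ge1/(8b)$, $8\ell mb>1$ and $m\|z\|^2>ub$. Let $V$ be spanned by the $j$ leading eigenvectors of $G_+$. For $v\in V$ we have $v^TG_+^{-1}v\le\|v\|^2/(ub)$. Since $y^TG_+y\le y^TH_+y=m$,

$$(y^Tv)^2\le\frac{m\|v\|^2}{ub}\le\frac{8\ell m^2\|v\|^2}{u}\le\Big(\frac m{2D}\Big)^2\|v\|^2,$$

provided $C_1\ge32D^2$. The unit vector $e=z/\|z\|$ satisfies $y^Te\ge m/D$. Thus $e\notin V$ and $j<n$.

Let $w=v+\tau e$ with $v\in V$. Using $\|v\|\le\|w\|+|\tau|$, we find

$$\|y\|\,\|w\|\ge\frac mD\Big(|\tau|-\frac{\|v\|}2\Big)\ge\frac m{2D}\big(|\tau|-\|w\|\big).$$

Since $m\le D\|y\|$, both $|\tau|$ and $\|v\|$ are at most $4D\|y\|\,\|w\|/m$.

By (12), $G_+\preceq(1+m/\mu)G\preceq16\ell mb\,G$, so $v^TG^{-1}v\le16\ell m\|v\|^2/u$. By Lemma 3.1(i), $e^TG^{-1}e=1/(\mu\|z\|^2)\le8m/u$. Therefore

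$$w^TG^{-1}w\le\frac{C\ell}{u}\,\frac{\|y\|^2}{m}\,\|w\|^2 .$$

Finally, (8) and hardness give $\|y\|^2\le C(m/(ub))^\theta$, so that

$$\|y\|^2/m\le C\ell\,u^{-\theta}b^{1-2\theta}\le C\ell\,u^{-\theta}A^{1-2\theta}.$$

The vectors $w$ form a space of dimension $j+1$, and the min–max principle completes the proof. ■

LEMMA 3.6 *Let $A\ge1$, and let $\mathcal I$ be a set of consecutive steps with $\sum_{k\in\mathcal I}b_k\le A$. Then at most $3n\ell$ steps of $\mathcal I$ satisfy $M_k>\ell^CA^\chi$. If $0\in\mathcal I$, none does.*

*Proof* For $1\le j\le n$ define

$$\zeta_j=\nu-(\nu-1)(1+\theta)^{j-n},\qquad u_j=\Gamma A^{2\zeta_j-2},\qquad\Gamma=(C_3\ell^2)^\nu,$$

where $C_3$ is a sufficiently large constant. Then $\rho\zeta_1=\chi$ and $u_1\ge\dots\ge u_n=\Gamma\ge C_1\ell$. Since $(1+\theta)\zeta_j=1+\zeta_{j+1}$, we also have

$$u_j^{1+\theta}A^{2\theta-1}=\Gamma^\theta u_{j+1}A\ge2C_2\ell^2u_{j+1}A. \tag{13}$$

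Put $h=u_1A$, and call a step of $\mathcal I$ *steep* if $M_k\ge1$ and $32\ell hA\|y_k\|^2\le(1-c_2)^2$. Because $hA=\Gamma A^{2\zeta_1}$, (8) shows that every other step has $M_k\le\ell^CA^\chi$. It suffices to count the steep steps.

Anchors in $\mathcal I$ have $\|y_k\|\ge1/(CA)$ by (10), so they are not steep when $C_3$ is large. A steep step has $m_k\le\|y_k\|^2\le1/(8\ell b_k)$, and hence $G_{k+1}\preceq G_k$. Moreover,

$$y_k^TG_ky_k\ge\mu_k\kappa_k^2\ge4h\|y_k\|^2,\qquad y_k^TG_{k+1}y_k\le m_k\le h\|y_k\|^2. \tag{14}$$

Let $k_1$ be the last steep step. By (14), $\lambda_1(G_{k_1})\ge2u_1A$. Suppose that $k_j$ has been defined with $\lambda_j(G_{k_j})\ge2u_jA$, and let $k_{j+1}$ be the last $u_j$-hard step of $\mathcal I$ before $k_j$, if there is one. By (12), the steps in between raise each eigenvalue by at most $u_jA$ in total. Thus $\lambda_j(G_{k_{j+1}+1})\ge u_jA$. Lemma 3.5 and (13) then give $j<n$ and $\lambda_{j+1}(G_{k_{j+1}})\ge2u_{j+1}A$.

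This process stops at some $j\le n$. If $0\in\mathcal I$, we then have $\lambda_j(G_0)\ge u_jA\ge\Gamma$, which is impossible when $\Gamma>\|H_0\|$. In this case there is no steep step.

In general, a $u_1$-hard step is $u_i$-hard for every $i$. Those of $\mathcal I$ that precede $k_1$ are therefore among $k_2,\dots,k_j$, and there are at most $n-1$ of them. Consider

$$\psi_k=\log\det(I+G_k/h)\in[0,\ell].$$

The steps of $\mathcal I$ that are not $u_1$-hard increase $\psi_k$ by at most $\sum u_1b_k/h\le1$ in total, and each hard step increases it by at most $\ell$. At a steep step, $G_{k+1}+hI\preceq G_k+hI$, and by (14) the ratio of these two quadratic forms at $y_k$ is below $\frac12$. So $\psi_k$ decreases by at least $\log2$. There are thus at most $(n\ell+1)/\log2\le3n\ell$ steep steps. ■

THEOREM 3.7 *Suppose that AS.1–AS.3 hold and that $\chi=\chi_n(\beta)<1$. The last condition holds for every $n$ if $\beta\ge1/\sqrt2$. Then, for $0<\epsilon\le\frac13$, Algorithm 2.1 produces an iterate with $\|g_k\|\le\epsilon$ in at most*

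$$C\,|\log\epsilon|^C\,\epsilon^{-2/(1-\chi)} \tag{15}$$

*iterations. With the bracketing linesearch, a bound of the same form holds for the number of evaluations of $f$ and $g$. In particular, the algorithm either stops at a minimizer or satisfies $f(x_k)\to\min f$.*

*Proof* For $\beta=1$ we have $\chi=0$. For $1/\sqrt2\le\beta<1$ we have $\chi<(1-\beta^2)/\beta^2\le1$.

For $1\le j\le T$ let $A=2\ell X/j$. Remove the steps at which the running sum of the $b_k$ reaches or passes a new multiple of $A$. By (11), this removes at most $j$ steps and leaves at most $j+1$ intervals to which Lemma 3.6 applies. So at most $7n\ell j$ steps have $M_k>\ell^C(X/j)^\chi$. The last statement of that lemma, with $A=2\ell X$, also gives $\max_kM_k\le\ell^CX^\chi$.

Consequently the $i$th largest $M_k$ is at most $\ell^C(X/i)^\chi$ for every $i$, and

$$\sum_{k<T}M_k\le\ell^CX^\chi T^{1-\chi}.$$

With (9) and $T\le X$, this yields

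$$X/T\le\ell^C\epsilon^{-2/(1-\chi)}. \tag{16}$$

By (3), $\sum_k\Delta_k\le(f(x_0)-\min f)/c_1$. There are at least $T/\ell$ anchors, so (10) gives

$$T\le C\ell\sum_{k<T}\sqrt{\Delta_ka_k}\le C\ell\sqrt X .$$

Hence $\sqrt X\le C\ell X/T$ and $T\le C\ell^2X/T$. Since $\ell\le C\log X$, the first inequality and (16) imply $\log X\le C|\log\epsilon|$. The second then gives (15). Convergence follows because $f(x_k)$ decreases and $f(x_k)-\min f\le D\|g_k\|$.

It remains to count the linesearch trials. By Lemma 3.3, both $q_k$ and the norm of $d=-H_kg_k$ lie in $[\epsilon^C,\epsilon^{-C}]$. Condition (3) fails when $\alpha\|d\|>D$, so doubling takes $O(|\log\epsilon|)$ trials. The derivative along $d$ is below $-c_2q_k$ at the lower end of a bounded bracket, and it exceeds $-c_1q_k$ somewhere inside it. The length $w$ of the bracket therefore satisfies either $w\|d\|>D$ or $(c_2-c_1)q_k\le L_\beta w^\beta\|d\|^{1+\beta}$. So bisection also takes $O(|\log\epsilon|)$ trials. ■

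## 4. An example of sharpness

Fix $\beta\in(\frac12,1/\sqrt2)$; smaller exponents are dealt with at the end. Then $\frac13<\theta<\rho<1$ and $\nu>\frac{12}5$. Choose $\delta\in(0,\frac13]$ with $(1+\delta)\theta<\rho$, and then an integer $R$ such that

$$(1+\delta)Q\le\rho R,\qquad\text{where } Q=\theta R+43. \tag{17}$$

Put $N=2^R$ and $n=N+2$.

The run consists of cycles with a fixed number of steps. Each cycle has a large parameter $t$, and the next cycle has the parameter $t'=t^{1+\delta}$. The symbols $O$, $o$ and $\asymp$ refer to $t\to\infty$ and are uniform over the starting states and choices allowed below.

At the start of a cycle, $B$ has an eigenvalue of order at least $t^Q$ roughly along the gradient, which prevents progress in that direction. A sequence of overshoots makes $\|z\|$ roughly $t^R$ while reducing this eigenvalue by only about $t^{\theta R}$. A final short step then renews the eigenvalue. The bound (8) allows a new value of roughly $t^{\rho R}$, which is enough because $\rho>\theta$.

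We first prescribe the data and introduce $f$ later. A *state* is a pair $(g,B)$ with $g\ne0$ and $B\succ0$. A *formal step* chooses $\Delta>0$ and $g_+\ne0$ with $\kappa>0$, and applies the BFGS update with $s=\Delta z$. Its result depends on $B$ only through $\bar B$, and Lemma 3.1 applies to it.

*Construction of a reduced run in $\mathbb R^{N+1}$.* We start from a state with

$$\|z_0\|=t,\qquad\|g_0\|\,\|z_0\|\le t^{\delta/2},\qquad\|\bar B_0\|\le t^{\theta R}. \tag{18}$$

A *frame* is a basis formed by $z$ and $N$ *columns* $v$, with weights $\mu_v>0$, such that $\bar H=\sum_v\mu_vvv^T$. Stars denote the dual basis, so $g=-z^*$. We use two kinds of formal step, whose effects follow from (6) and (7).

**Exact move $\mathrm E(v,\lambda)$.** Take $g_+=-v^*/\lambda$. Then

$$\kappa=1,\qquad q_+=\mu_v/\lambda^2,\qquad z_+=z+\lambda v.$$

The column $v$ is replaced by $z$, with weight $\Delta$.

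**Overshoot $\mathrm O(v,\kappa)$.** Let $\omega=t^{-5}$, $\xi=1-1/\kappa$ and $\bar q=\mu_v/\omega^2$. Take $g_+=\kappa(\xi z^*+v^*/\omega)$. Then

$$q_+=\bar q+\xi^2m,\qquad z_+=z-(\bar q\,\omega v+\xi mz)/q_+ .$$

The column $v$ is replaced by $z-\xi\omega v$, with weight $m\bar q/q_+$.

The initial columns are orthonormal eigenvectors $e_1,\dots,e_N$ of $\bar H_0$ with positive eigenvalues. By Lemma 3.1(i), their weights are $1/(e_j^T\bar B_0e_j)\ge t^{-\theta R}$. Step $0$ is $\mathrm E(e_1,t^{21})$ with $\Delta_0\in[1,4]\,t^{-2}$. The resulting column $z_0$ is *retired*: it stays in the frame, but no later move uses it.

The remaining steps form stages $j=1,\dots,2N-2$. Let $d_j$ be the direction $z$ at the start of stage $j$, and let $d_{2N-1}$ be the final direction. Define *levels* by $r_j=0$ for $j\le N$ and $r_{N+i}=r_{2i-1}+1$. Level $r$ comprises $N/2^r$ consecutive indices, so $r_{2i-1}=r_{2i}$ and $r_{2N-1}=R$. Put $Z_j=t^{21+r_j}$. Every step of stage $j$ has

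$$\Delta\in[1,4]\,\Lambda^jt^{-3}/Z_j, \tag{19}$$

where $\Lambda$ is a large constant. Stage $j$ produces a column $v_j$ as follows.

- For $j<N$ the stage is $\mathrm E(e_{j+1},t^{21})$, and for $j=N$ it is $\mathrm E(v_1,t)$. In both cases $v_j=d_j$.
- For $j=N+i$ it is $\mathrm O(v_{2i},t^{(1-\theta)r_j})$ followed by $\mathrm E(v_{2i+1},t)$, after which the frame is changed as described next.

Suppose inductively that each earlier $v_l$ was created with weight $\asymp t^{-24-\theta r_l}$, as (19) gives at level zero. The overshoot then has

$$m\asymp t^{-24-\theta r_j},\qquad q_+\asymp\bar q\asymp t^{-14-\theta(r_j-1)}, \tag{20}$$

so $m=o(\bar q)$. After rescaling by factors $1+o(1)$, the two columns created in the stage are $d_j-\omega_1v_{2i}$ and $d_j-\omega_2v_{2i}$, with distinct $\omega_1,\omega_2=(1+o(1))\omega$. Let $\mu',\mu''$ be their weights and let $v_j$ be their weighted mean. Their contribution to $\bar H$ equals

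$$(\mu'+\mu'')v_jv_j^T+\frac{\mu'\mu''}{\mu'+\mu''}(\omega_1-\omega_2)^2v_{2i}v_{2i}^T .$$

We replace them by $v_j$ and $v_{2i}$, and retire $v_{2i}$. The weight of $v_j$ is $\asymp m$, which continues the induction. Note that both directions used in stage $j$ have the form

$$(1+o(1))\,v_j+O(\omega)\,v_{2i}. \tag{21}$$

Number the states $0,\dots,J$, where $J=3N-3$. Let $\mathcal O$ be the set of states that immediately follow an overshoot.

LEMMA 4.1 *If $\Lambda$ is large enough, then the following hold for large $t$.*

*(i) $\|y_0\|=O(t^{\delta/2-1})$, and $1/q_k=O(t^{Q-1})$ for $1\le k\le J$. A step $k$ in a stage of level $r$ has $\|s_k\|=O(t^{-3})$ and $\|y_k\|=O(t^{-14-\theta r})$. If $k\in\mathcal O$, it also has $m_k/q_k=O(t^{-10-\theta r})$.*

*(ii) $\|z_J\|\ge t^{20+R}$, $\|g_J\|\,\|z_J\|=O(t^{\delta/2})$ and $\|\bar B_J\|=O(t^{\theta R})$.*

*(iii) $g_k^Tz_l\le-1+o(1)$ for $1\le k\le l\le J$.*

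*(iv) $g_k^Tz_l=o(1)$ for $1\le l<k\le J$ with $k\notin\mathcal O$.*

*(v) If $k\in\mathcal O$, $1\le p<k$ and $\Delta_l'\in[\frac12\Delta_l,2\Delta_l]$, then $\sum_{l=p}^{k-1}\Delta_l'\,g_k^Tz_l\ge0$.*

*Proof* Normalize by dividing $z_0$ by $t$, and by dividing $v_j$ and the directions of stage $j$ by $Z_j$. By (21) and the formula for an exact move, the normalized frames at the starts of consecutive stages differ by two unit triangular transformations with entries at most $2$ in absolute value. Hence the transition matrices between these frames, including the initial and final ones, have entries bounded by a constant $C_N$ that depends only on $N$. We may assume that $C_N$ also bounds the coordinates of every normalized direction in each of these frames.

The initial normalized frame consists of unit vectors. Its dual basis consists of $-tg_0$ and the vectors $e_j+(e_j^Tz_0)g_0$. Thus all normalized frame vectors have norm $O(1)$, and all their duals have norm $O(t^{\delta/2})$.

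(i) The gradient at the start of stage $j$ is $-d_j^*$, of norm $O(t^{\delta/2}/Z_j)$. The gradient after its overshoot has norm

$$O\big(t^{\delta/2}\kappa/(\omega Z_{2i})\big)=O(t^{\delta/2-15-\theta r_j}).$$

This gives the bounds on $y_k$, and (19) gives the bound on $s_k$. An exact move with a column $e_j$ has $1/q_+\le t^{42+\theta R}$, and one with a column $v_j$ has $1/q_+=O(t^{26+\theta R})$. The other claims follow from (19), (20) and $\theta<\frac12$.

(ii) We have $\|z_J\|=O(t^{21+R})$, $\|g_J\|=O(t^{\delta/2-21-R})$ and $g_J^Tz_J=-1$. Also $\|\bar B_J\|\le\|\bar B_0\|+\sum_kM_k$. Here $M_0=O(t^\delta)$, and at level $r$ we have $M_k=O(t^{(1-2\theta)r})=O(t^{\theta R})$ because $\theta>\frac13$.

(iii) Put $\phi(v)=-g_k^Tv$. We claim that, at every state from $k$ onwards, $\phi(z)\ge1-o(1)$ and $0\le\phi(v)\le(1+o(1))\phi(z)$ for every column $v$ that is not retired. At state $k$, $\phi(z)=1$ and $\phi$ vanishes on the columns. An exact move does not decrease $\phi(z)$, and its new column is the old direction. An overshoot gives both the new direction and the new column the value $(1+o(1))\phi(z)$, because $\omega=o(1)$. Forming the weighted mean $v_j$ also preserves the claim. Since the number of steps is fixed, (iii) follows.

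(iv) Here $g_k=-d_j^*$ for some $j$. If $z_l$ has a lower level than $d_j$, then $|g_k^Tz_l|\le C_N/t$. If it has the same level, then it is a combination of a column of that level and possibly a retired column. These are still in the frame, so $g_k^Tz_l=0$.

(v) Suppose that $k$ follows the overshoot of stage $j=N+i$. In the frame at the start of that stage, $g_k=\kappa(\xi d_j^*+v_{2i}^*/\omega)$. The term $l=k-1$ is positive. Directions of the stages strictly between $2i$ and $j$ lie in the span of columns other than $v_{2i}$, so they contribute zero.

Put $\Theta=\kappa t^{-3}/(\omega Z_{2i})$. By (19) and (21), each step of stage $2i$ contributes at least $\Theta\Lambda^{2i}/3$. Each step of an earlier stage $j'$ contributes at most $16C_N\Theta\Lambda^{j'}$ in absolute value. The claim holds if $\Lambda\ge48C_NJ$. ■

*Lifting the run to $\mathbb R^n$.* From now on a superscript $\circ$ marks quantities of the reduced run. Reduced vectors and matrices are extended to $\mathbb R^n$ by zeros, and $\mathbf e$ is the last coordinate vector. We say that a state *lifts* a reduced state, with parameters $(p,\sigma,K)$, if $p^T\mathbf e\neq0$, $\sigma>0$, $K>0$ and

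$$g=p+\sigma g^\circ,\qquad\bar B=\bar B^\circ+Kpp^T .$$

Then $p^Tz=0$, and the first $N+1$ components of $z$ are those of $z^\circ/\sigma$.

LEMMA 4.2 *Consider such a state and a reduced step. Suppose that $\gamma>-1$ and $\tau>0$ satisfy*

$$\gamma(1+\gamma)=\tau(\tau-\sigma)m^\circ K,\qquad m:=\tau^2m^\circ-\gamma^2/K>0. \tag{22}$$

*Then the formal step with $y=\gamma p+\tau y^\circ$ and $y^Ts=m$ has $\kappa=\tau\kappa^\circ/\sigma$. Its result lifts the next reduced state, with*

$$\sigma_+=\sigma+\frac1{\hat K\sigma q_+^\circ},\qquad K_+=\frac{\hat K\sigma}{\sigma_+},\qquad p_+=g_+-\sigma_+g_+^\circ,\qquad\text{where }\hat K=\frac{K+\gamma^2/m}{(1+\gamma)^2}.$$

*Proof* The value of $\kappa$ follows from $p^Tz=0$. Put $\hat p=(1+\gamma)p+(\tau-\sigma)y^\circ$, so that $g_+=\hat p+\sigma g_+^\circ$. Comparing coefficients and using (22), we find

$$Kpp^T+\frac{yy^T}m=\hat K\hat p\hat p^T+\frac{y^\circ y^{\circ T}}{m^\circ}.$$

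Similarly, since $p_+=\hat p-(\sigma_+-\sigma)g_+^\circ$,

$$\hat K\hat p\hat p^T+\frac{g_+^\circ g_+^{\circ T}}{q_+^\circ}=K_+p_+p_+^T+(\hat K-K_+)g_+g_+^T .$$

Hence $B_+-(\hat K-K_+)g_+g_+^T=\bar B_+^\circ+K_+p_+p_+^T$. This matrix is singular, so it equals $\bar B_+$. ■

*Construction of one cycle.* Call a state *$t$-admissible* if it lifts a reduced state satisfying (18), with $\sigma=1$ and $K\ge t^Q$. Set $x_{k+1}=x_k+s_k$ and $\Sigma_{ij}=\Delta_i+\dots+\Delta_{j-1}$.

LEMMA 4.3 *Let $t$ be large. From any $t$-admissible state with $\|g_0-\mathbf e\|\le\frac14$, there are $J+1$ formal steps leading to a $t'$-admissible state, with the following properties.*

*(a) Each $\alpha_k=\Delta_k/q_k$ is an integer power of two, and $\kappa_k\ge1-o(1)$.*

*(b) $\kappa_0=1$, $\Delta_0\asymp t^{-2}$, $\|s_0\|=O(t^{-1})$ and $\|y_0\|=O(t^{\delta/2-1})$.*

*(c) For $1\le k\le J$, the numbers $\Delta_k$, $\|s_k\|$ and $\|y_k\|$ are $O(t^{-3})$, and $\|y_k\|^\nu=O(\Delta_k)$.*

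*(d) For $1\le i<j\le J+1$,*

$$g_i^T(x_j-x_i)\le-(1-o(1))\Sigma_{ij},\qquad g_j^T(x_j-x_i)\ge-o(1)\Sigma_{ij}. \tag{23}$$

*Proof* We lift the $J$ reduced steps using Lemma 4.2. For $k\notin\mathcal O$ we take $\gamma=0$ and $\tau=\sigma_k$, which gives

$$g_{k+1}=p_k+\sigma_kg_{k+1}^\circ. \tag{24}$$

For $k\in\mathcal O$, the preceding step is of this kind, so $p_k=p_{k-1}-\varepsilon g_k^\circ$ with $\varepsilon=\sigma_k-\sigma_{k-1}$. We choose the step so as to remove this multiple of $g_k^\circ$, by taking

$$\tau=\frac{\sigma_{k-1}}{1-\varepsilon^2m_k^\circ K_k},\qquad\gamma=-\tau\varepsilon m_k^\circ K_k .$$

Then $\tau-\sigma_k=-(1+\gamma)\varepsilon$. So the equation in (22) holds, and

$$g_{k+1}=(1+\gamma)p_{k-1}+\tau g_{k+1}^\circ. \tag{25}$$

By induction, $\sigma_k=1+o(1)$, $K_k=(1+o(1))K_0$ and $p_k=g_0+o(1)$. Indeed, Lemma 4.1(i) gives $1/(K_0q_k^\circ)=O(1/t)$. For $k\in\mathcal O$ at level $r$, the identity $\varepsilon K_k=1/(\sigma_kq_k^\circ)$ gives

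$$\varepsilon^2m_k^\circ K_k=o(1),\qquad\gamma=O(t^{-10-\theta r}),\qquad m_k=(1+o(1))m_k^\circ .$$

All these steps are therefore well defined. Their $\Delta_k$ and $\kappa_k$ equal the reduced values up to factors $1+o(1)$, and $\|z_k\|=O(\|z_k^\circ\|)$. At level $r$ we have $\|y_k\|=O(t^{-10-\theta r})$ and $\Delta_k\asymp t^{-24-r}$. Since $10\nu>24$, this proves (b), and (c) for $k<J$.

The number $q_k$ is fixed by the earlier steps. The number $\Delta_k$ depends continuously on $\Delta_k^\circ$, which may vary by a factor of four. We can therefore choose the $\Delta_k^\circ$ successively so that (a) holds.

For the last step, define $\gamma>0$ by $(1+1/\gamma)\sigma_J=\|z_J^\circ\|/t'$, and take

$$g_{J+1}=(1+\gamma)p_J,\qquad\Delta_J\in[1,4]\,\gamma^2t'^{-Q}/5,$$

again with $\alpha_J$ a power of two. Then $y_J=\gamma p_J-\sigma_Jg_J^\circ$ and $\kappa_J=1$. Lemma 4.1(ii) gives $\gamma\le t^{-R}$, $\|y_J\|=O(\gamma)$ and $\|s_J\|=O(\gamma t')$. By (17), $\|y_J\|^\nu=O(\gamma^2t^{-\rho R})=O(\Delta_J)$, which completes (c).

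Since $g_{J+1}$ is parallel to $p_J$, Lemma 3.1(i) gives $\bar B_{J+1}=\bar B_J^\circ+y_Jy_J^T/\Delta_J$. The new state therefore lifts the reduced state with gradient $(1+1/\gamma)\sigma_Jg_J^\circ$ and matrix $\bar B_J^\circ$, with parameters

$$p=(1+1/\gamma)y_J,\qquad\sigma=1,\qquad K=\frac{\gamma^2}{(1+\gamma)^2\Delta_J}\ge t'^Q .$$

The new reduced direction has norm $t'$. By Lemma 4.1(ii), the state is $t'$-admissible.

It remains to prove (d). Let $\tilde p_k=p_{k-1}$ for $k\in\mathcal O$, and $\tilde p_k=p_k$ otherwise. For indices at most $J$, (24) and (25) give

$$g_k=\tilde p_k+(1+o(1))g_k^\circ,\qquad\tilde p_k^Tz_k=o(1),\qquad\tilde p_k=(1+o(1))\tilde p_{k-1}-\varepsilon_kg_k^\circ .$$

Here the factors $1+o(1)$ are scalars, $0\le\varepsilon_k=o(1)$, and $\varepsilon_k=0$ for $k\in\mathcal O$.

Fix $l\ge1$. Downward induction from $k=l$, using Lemma 4.1(iii), gives $\tilde p_k^Tz_l\le o(1)$ for $1\le k\le l$. Hence $g_k^Tz_l\le-1+o(1)$, and the first inequality of (23) follows.

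Upward induction, using Lemma 4.1(iv), gives $\tilde p_k^Tz_l=o(1)$ for $k\ge l$. Hence $g_j^Tz_l=o(1)$ for all $j>l$ outside $\mathcal O$, including $j=J+1$. This proves the second inequality for such $j$. For $j\in\mathcal O$ it follows from the same estimate on $\tilde p_j$ and from Lemma 4.1(v) with $\Delta_l'=\Delta_l/\sigma_l$. ■

*Construction of the objective function.* Take a large $t_0$ and a unit vector $e\in\mathbb R^{N+1}$. A $t_0$-admissible state is given by

$$g^\circ=-e/t_0,\qquad\bar B^\circ=I_{N+1}-ee^T,\qquad(p,\sigma,K)=(\mathbf e,1,t_0^Q),\qquad B_0=\bar B+gg^T .$$

Start there with $x_0=0$ and apply Lemma 4.3 repeatedly, numbering all steps consecutively. By (b) and (c), the total variation of the gradients is $O(t_0^{\delta/2-1})$. So $\|g_k-\mathbf e\|\le\frac14$ throughout, and the construction never stops. The sums of $\|s_k\|$ and of $\Delta_k$ are finite.

Fix $\varphi'\in(c_1,\min(1,2c_1))$ and $\varphi''\in(\frac12(1+c_2),1)$. Define $f_0=0$ and

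$$f_{k+1}=\begin{cases}f_k-\varphi'\Delta_k&\text{if }\alpha_k\le1,\\ f_k-\varphi''\Delta_k&\text{if }\alpha_k>1.\end{cases} \tag{26}$$

Lemma A.1 shows that, when $t_0$ is large, there is $c>0$ such that

$$f_j-f_i-g_i^T(x_j-x_i)\ge c\|g_i-g_j\|^\nu\qquad\text{for all }i,j. \tag{27}$$

Lemma A.2 then provides a convex function $f$ with bounded level sets that satisfies (1) globally and has $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.

THEOREM 4.4 *Let $0<\beta<1/\sqrt2$ and $0<c_1<c_2<1$. There are a dimension $n$ depending only on $\beta$, a convex function $f$ on $\mathbb R^n$ with bounded level sets that satisfies (1) globally, and a point $x_0$, such that Algorithm 2.1 with $B_0=I$ and the bracketing linesearch converges to a point at which the gradient is nonzero.*

*Proof* If $\beta\le\frac12$, use the data constructed for the exponent $\frac35$. Since $\|g_i-g_j\|\le1$, (27) remains true with the larger $\nu$ that corresponds to $\beta$. Thus $f$ exists in all cases. Every step satisfies (3) by (26), and (4) by Lemma 4.3(a). We check that the bracketing linesearch returns it.

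Suppose that $\alpha_k<1$. For $\lambda\ge2$, convexity and $\varphi'<2c_1$ give

$$f(x_k+\lambda s_k)\ge f_k-\varphi'\Delta_k+(\lambda-1)(\kappa_k-1)\Delta_k>f_k-c_1\lambda\Delta_k .$$

So the trial values $1,\frac12,\dots,2\alpha_k$ all violate (3).

Suppose that $\alpha_k>1$. For $0<\lambda\le\frac12$, the step $\lambda s_k$ satisfies (3) by convexity, while

$$g(x_k+\lambda s_k)^Ts_k\le2\big(f_{k+1}-f(x_k+\tfrac12s_k)\big)\le-(2\varphi''-1)\Delta_k<-c_2\Delta_k .$$

So the trial values $1,2,\dots,\alpha_k/2$ satisfy (3) and violate (4).

The algorithm therefore generates the sequence $\{x_k\}$. This sequence converges, and the gradient at its limit is within $\frac14$ of $\mathbf e$. Finally, the method and the linesearch are invariant under linear changes of variables, so replacing $f(x)$ by $f(B_0^{-1/2}x)$ makes the initial matrix the identity. ■

Theorems 3.7 and 4.4 together give the characterization in the title.

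COROLLARY 4.5 *Let $0<c_1<c_2<1$ and $\beta\in(0,1]$. The following are equivalent.*

*(i) For every $n$, every run of Algorithm 2.1 satisfying AS.1–AS.3 either stops at a minimizer or has $f(x_k)\to\min f$.*

*(ii) $\beta\ge1/\sqrt2$.*

## 5. Discussion

The regularization methods of [3] converge for every positive Hölder exponent. On convex problems with bounded level sets, BFGS with a weak Wolfe linesearch shares this property, in all dimensions, only down to $1/\sqrt2$. For $\beta>1/\sqrt2$, the power of $1/\epsilon$ in (15) is at most $2\beta^2/(2\beta^2-1)$ for every $n$, and this equals $2$ when $\beta=1$. We do not claim that this power is sharp.

Large overshoots are essential to the example. If $\kappa_k\|s_k\|=m_k\|z_k\|$ is bounded, a step with $m_k>1/(8\ell b_k)$ has $m_k\|z_k\|^2\le C\ell b_k$. There are then no $\Gamma$-hard steps, and Lemma 3.6 can be proved with $u_1=\Gamma$, that is, with $\chi$ replaced by $\rho$. The boundedness is automatic if $f$ is strongly convex on $\mathcal L$, because then $\|s_k\|^2\le C\Delta_k$. For such functions the method therefore converges whenever $\beta>\frac12$.

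In a fixed dimension, the condition $\chi_n(\beta)<1$ also holds for some exponents below $1/\sqrt2$. More precisely, (2) shows that any counterexample needs dimension at least of order $\log\big(1/(1/\sqrt2-\beta)\big)$ as $\beta$ increases to $1/\sqrt2$. Our example uses a far larger dimension, and we have not determined the critical exponent for each fixed $n$. The example also uses a particular starting point, and we do not address random initialization.

## Appendix

We prove here the two interpolation results used in Section 4.

LEMMA A.1 *If $t_0$ is large enough, the data constructed in Section 4 satisfy (27).*

*Proof* We first show that, for all $i<j$, (23) holds together with $\|g_i-g_j\|^\nu=O(\Sigma_{ij})$. If none of the steps $i,\dots,j-1$ begins a cycle, this follows from Lemma 4.3(c) and (d), since there are at most $J$ such steps.

Otherwise, let $k$ be the first of them that begins a cycle, and let $t$ be the parameter of that cycle. Any earlier steps in the range belong to the preceding cycle, whose parameter is at least $t^{3/4}$. Summing Lemma 4.3(b) and (c) over the steps $l\ne k$ in the range gives

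$$\sum\|s_l\|=O(t^{-1-\delta}),\qquad\sum\|y_l\|=O\big(t^{-(1+\delta)(1-\delta/2)}\big)=o(t^{-1}),\qquad\sum\Delta_l=o(t^{-2}).$$

Since $\|s_k\|=O(t^{-1})$ and $\|y_k\|=O(t^{\delta/2-1})$, the sum of $|y_l^Ts_{l'}|$ over all pairs $(l,l')\ne(k,k)$ in the range is $o(t^{-2})$. Also $\Sigma_{ij}=\Delta_k+o(t^{-2})\asymp t^{-2}$ and $y_k^Ts_k=\Delta_k$. Therefore

$$g_i^T(x_j-x_i)=-\Sigma_{ij}-\sum_{i\le l<l'<j}y_l^Ts_{l'}=-(1+o(1))\Sigma_{ij},$$

$$g_j^T(x_j-x_i)=g_i^T(x_j-x_i)+\sum_{i\le l,l'<j}y_l^Ts_{l'}=o(\Sigma_{ij}).$$

Moreover, $\|g_i-g_j\|^\nu=O(t^{-\nu(1-\delta/2)})=O(t^{-2})$, because $\nu>\frac{12}5$ and $\delta\le\frac13$.

Now (23) and (26) give, for all $i<j$,

$$f_j-f_i-g_i^T(x_j-x_i)\ge\big(1-\max(\varphi',\varphi'')-o(1)\big)\Sigma_{ij},$$

$$f_i-f_j-g_j^T(x_i-x_j)\ge\big(c_1-o(1)\big)\Sigma_{ij}.$$

The terms $o(1)$ are uniformly small when $t_0$ is large, and (27) follows. ■

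The final lemma is a form of the convex extension theorem of Azagra and Mudarra [1]. We include a proof by conjugation, in the spirit of [13].

LEMMA A.2 *Suppose that bounded sequences $x_k$, $g_k$ and $f_k$ satisfy (27) with $\nu=1+1/\beta\ge2$. Then there is a convex function $f$ with bounded level sets that satisfies (1) globally and has $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$.*

*Proof* Define

$$F(w)=\sup_j\big\{w^Tx_j-f_j+c\|w-g_j\|^\nu\big\}.$$

This function is finite and convex, and it grows superlinearly. Its conjugate $f=F^*$ is therefore finite and convex. Since $f(x)\ge\|x\|-\max_{\|w\|\le1}F(w)$, the level sets of $f$ are bounded.

By (27), $F(g_k)=g_k^Tx_k-f_k$, and $F(w)\ge w^Tx_k-f_k$ for all $w$. Hence $f(x_k)=f_k$ and $g_k\in\partial f(x_k)$.

Clarkson's inequality gives

$$F\Big(\frac{w+w'}2\Big)\le\frac{F(w)+F(w')}2-c\,2^{-\nu}\|w-w'\|^\nu .$$

If $w\in\partial f(x)$ and $w'\in\partial f(x')$, then $x\in\partial F(w)$ and $x'\in\partial F(w')$. Adding the two subgradient inequalities for $F$ at the midpoint yields

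$$(x-x')^T(w-w')\ge c\,2^{2-\nu}\|w-w'\|^\nu .$$

Thus $\|w-w'\|\le(2^{\nu-2}/c)^\beta\|x-x'\|^\beta$. So $f$ is differentiable and (1) holds on $\mathbb R^n$. ■
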